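# The Price of a Single Strongly Connected Component in Sparsest Feedback Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a structurally cyclic system, Moothedath, Chaporkar and Belur showed that the strongly connected components (SCCs) of a sparsest closed loop can be merged into one without adding feedback links. We ask what this merging costs in general. For every structured system whose structurally fixed modes can be removed, we prove that two SCCs are free and that a single SCC costs at most one extra link.

When every state has a dedicated input and a dedicated output, this link accounts for all the hardness of the problem. A sparsest single-SCC pattern can be found in polynomial time for every state matrix. The unrestricted optimum is $L$ or $L+1$, where $L$ is the larger of the minimum numbers of inputs and outputs needed for structural controllability and observability. Deciding whether it is $L$ is NP-complete, even if only two states lack self-loops. If at most one does, the optimum is $L$. We also give an exact algorithm of complexity $2^L n^{O(1)}$ for $n$ states, whose base 2 is optimal under the strong exponential time hypothesis.

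**Index Terms.** Linear structured systems, Structurally fixed modes, Sparsest feedback selection, Strong connectivity augmentation.

## I. Introduction

A controller for a large network should use few communication links between sensors and actuators. Since the parameters of such networks are seldom known accurately, the links are often chosen from the zero/non-zero pattern of the plant, in the structural framework of Lin [1]. Pole placement by dynamic compensation requires the absence of fixed modes [2]. The structural version of this requirement consists of a connectivity condition and a cycle covering condition [3]. The sparsest feedback selection problem asks for the fewest links that meet both. Throughout this paper, every link is allowed and all links cost the same.

The problem goes back to [4], and it is NP-hard for general input and output matrices [5]. Designing the input, output and feedback matrices jointly is a different problem, which is solved in polynomial time in [6]. Carvalho et al. [7] consider identity input and output matrices and optimize each of the two conditions separately. Using Tarjan's decomposition problem [8], they show that it is hard to find a solution with exactly two SCCs, and they infer that the problem itself is NP-hard.

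Moothedath, Chaporkar and Belur [9] point out that this inference is invalid. They observe that exchanging the end points of two links merges two SCCs. For structurally cyclic systems the covering condition is automatic, so some optimal solution has a single SCC. With identity input and output matrices, the problem then reduces to strong connectivity augmentation [10]. Non-uniform costs are treated in [11], where the dedicated, uniform cost case is tabulated as polynomial. A different extension of [10] to graphs without a perfect matching, in which the target is Dulmage–Mendelsohn irreducibility, is solved in [12].

Without cyclicity, the exchange can destroy the covering condition. We therefore ask: *how many extra links does it cost to put all the states in one SCC?* To our knowledge this question has not been considered. We show that the answer is at most one, for arbitrary input and output matrices, and that one is sometimes needed (Theorem 2). For identity input and output matrices we obtain the following.

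- Sparsest feedback selection is NP-hard, already for state matrices of generic rank $n-1$ with two zero diagonal entries (Theorem 1). Thus the hardness claimed in [7] holds, although for a different reason, and the entry in [11] does not extend to non-cyclic systems unless P = NP.
- The single-SCC problem is solvable in polynomial time for every state matrix, and its solution is within one link of the unrestricted optimum (Theorem 3).
- This solution is optimal if at most one diagonal entry is zero, or if every state on a cycle has a self-loop (Theorem 4).
- The unrestricted optimum is computable in time $2^Ln^{O(1)}$, and the base is conditionally optimal (Theorem 5).

Section II fixes the notation. Section III proves hardness, Section IV treats the single-SCC problem, and Section V returns to the unrestricted problem. Section VI concludes.

## II. Problem Formulation and Preliminaries

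### A. Problem Formulation

Let $(\bar A,\bar B,\bar C)$ be the zero/non-zero pattern of a system $\dot x=Ax+Bu$, $y=Cx$ with $n$ states, and let $\bar K$ be a feedback pattern. The closed-loop digraph has the states, inputs and outputs as nodes. It has an edge $(x_j,x_i)$, $(u_j,x_i)$, $(x_j,y_i)$ or $(y_j,u_i)$ whenever the $(i,j)$ entry of $\bar A$, $\bar B$, $\bar C$ or $\bar K$, respectively, is non-zero.

Edges of the last kind are called *links*, and we identify $\bar K$ with its set $F$ of links. A *component* is an SCC of the closed-loop digraph that contains a state. We call $F$ *feasible* if the closed loop has no structurally fixed modes, and we assume that a feasible set exists.

**Problem 1.** Find a feasible set of links of minimum size.

**Problem 2.** Find a feasible set of links of minimum size among those with a single component.

We denote the two optimal values by $\kappa$ and $\kappa_1$. The following assumption is in force everywhere except in Propositions 1 and 2, Lemma 3 and Theorem 2.

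**Assumption 1.** $\bar B=\bar C=\mathbb I_n$.

### B. Preliminaries

A *cover* is a family of node-disjoint cycles that contains every state. Self-loops count as cycles.

**Proposition 1** ([3, Theorem 4]). *A set $F$ is feasible if and only if a) every component contains a link, and b) the closed-loop digraph has a cover.*

Once a cover is fixed, a link is *active* if it belongs to the cover and *idle* otherwise. Our constructions may produce repeated links. These can be deleted at the end, because a cover uses at most one copy and reachability does not depend on multiplicity.

An SCC is a *source* if no edge enters it and a *sink* if no edge leaves it. It may be both.

**Proposition 2** ([10], [13]). *A digraph with $s$ sources and $t$ sinks can be made strongly connected by adding at most $\max\{s,t\}$ edges, and these can be found in linear time.*

Let $D=(V,E)$ be the state digraph, with $e$ edges, $s$ sources and $t$ sinks. Under Assumption 1 we regard the link $(y_j,u_i)$ as an extra edge from the *tail* $x_j$ to the *head* $x_i$. Then $F$ is feasible exactly when $D+F$ has a cover and each of its SCCs contains a link. Reversing all edges and links preserves feasibility and interchanges sources and sinks. We refer to this as duality.

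A *matching* is a set $M\subseteq E$ with distinct tails and distinct heads. Equivalently, it is a matching of the state bipartite graph $\mathcal B(\bar A)$, which has a tail copy and a head copy of every state. Let $I_M$ be the set of states that are not heads in $M$, and let $J_M$ be the set of those that are not tails.

The matching partitions $V$ into cycles and $|I_M|=|J_M|$ paths from $I_M$ to $J_M$, where a path may be a single state. The system is *structurally cyclic* if some matching has no paths.

**Proposition 3** (Mendelsohn–Dulmage [14]). *For any matchings $M_1,M_2$ there is a matching $M\subseteq M_1\cup M_2$ with $I_M\subseteq I_{M_1}$ and $J_M\subseteq J_{M_2}$. It can be found in linear time.*

Let $s(I)$ be the number of sources of $D$ disjoint from $I$, and let $t(J)$ be the number of sinks disjoint from $J$. Define
$$f(I)=|I|+s(I),\qquad g(J)=|J|+t(J),$$
$$L=\max\Big\{\min_M f(I_M),\ \min_M g(J_M)\Big\}.$$
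The two minima are the least numbers of dedicated inputs and outputs needed for structural controllability and observability [6], [15]. Adding a state to $I$ lowers $s(I)$ by at most one. Hence $f$, and likewise $g$, is non-decreasing under inclusion. In particular, $L\ge\max\{s,t\}$.

The next lemma collects standard facts. Its auxiliary graph is a variant of the construction in [6].

**Lemma 1.**

*(i) The number $L$, and a matching $M$ with $f(I_M)\le L$ and $g(J_M)\le L$, can be found in $O(\sqrt n\,(n+e))$ time.*

*(ii) Let $F$ be feasible, and let $M$ consist of the edges of $D$ in a cover of $D+F$. Then $|F|\ge\max\{f(I_M),g(J_M)\}$. Hence $\kappa\ge L$.*

*Proof.* (i) Form $G^-$ from $\mathcal B(\bar A)$ by adding, for each source, a node on the tail side joined to the head copies of its states. A matching $M$ has $n-|I_M|$ edges, and the largest number of new edges that can be added to it is $s-s(I_M)$. So a maximum matching of $G^-$ has size $n+s-\min_Mf(I_M)$ and restricts to a minimizer of $f$. A dual graph $G^+$ gives a minimizer of $g$. Compute both by the Hopcroft–Karp algorithm [16] and combine them by Proposition 3.

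(ii) There are $|I_M|$ active links, and their heads form $I_M$. Every source of $D$ contains the head of a link, since otherwise it would be a component without a link. The sources disjoint from $I_M$ therefore account for $s(I_M)$ distinct idle links. The bound by $g$ is dual. ∎

## III. Set Splitting Problem and the Sparsest Feedback Selection Problem

We begin with a system whose components cannot be merged for free.

**Example 1.** Take five states $z,a,w,w',b$, with edges
$$a\to w\to b,\qquad w\rightleftarrows w',$$
and self-loops at $a$ and $b$. The state $z$ has no edges.

In any feasible set, $z$ and $a$ must be heads of links, and $z$ and $b$ must be tails. This leaves two candidates of size two. The set $\{(z,z),(b,a)\}$ is feasible and has two components. The set $\{(z,a),(b,z)\}$ has one component but no cover, because the only cycle through $z$ and the only cycle through $w'$ share $w$. Thus $\kappa=2<\kappa_1$.

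In the frequency domain, $z$ is an integrator and the channel from $a$ to $b$ has a zero at the origin. Placing both in one loop cancels the pole of the integrator.

As in [7] and [8], our reduction encodes a hard choice in a division of the states into two parts. The mechanism of Example 1 supplies what is missing in [7]: it forces such a division to occur.

**Problem 3** (Set splitting). Given non-empty sets $S_1,\dots,S_\ell\subseteq\{1,\dots,N\}$, decide whether there is a set $Y\subseteq\{1,\dots,N\}$ such that $S_k\cap Y\neq\emptyset$ and $S_k\setminus Y\ne\emptyset$ for every $k$.

This problem is NP-complete [17]. From an instance we construct a digraph $D$ with states
$$a_0,\dots,a_{N+1},\quad b_0,\dots,b_{N+1},\quad p_1,\dots,p_\ell,\quad q_1,\dots,q_\ell,\quad w,\ w'.$$
Its edges are:

- $a_i\to b_i$ for $0\le i\le N$;
- $a_{N+1}\to w\to b_{N+1}$ and $w\rightleftarrows w'$;
- $a_0\to p_k\to b_i$ for all $k$ and all $i\in S_k$;
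- $a_i\to q_k\to w$ for all $k$ and all $i\in S_k$;
- a self-loop at every state except $b_0$ and $w'$.

The sources are the $\{a_i\}$ and the sinks are the $\{b_i\}$. Consider the matching formed by $a_0\to b_0$, the cycle $w\rightleftarrows w'$, and the self-loops at all remaining states. It has $I_M=\{a_0\}$ and $J_M=\{b_0\}$, so $L=N+2$. It has $n-1$ edges, and $b_0$ has no outgoing edge, so the generic rank of $\bar A$ is $n-1$.

**Lemma 2.** *For this system, $\kappa=N+2$ if and only if the set splitting instance has a solution. Moreover, $\kappa_1>N+2$.*

*Proof.* Let $Y$ be a solution. Using $|Y|+1$ links, join the paths $a_i\to b_i$, $i\in Y\cup\{0\}$, into one cycle. Using $N-|Y|+1$ links, join the remaining paths $a_i\to b_i$ and the path $a_{N+1}\to w\to b_{N+1}$ into a second cycle.

Since $S_k\cap Y\ne\emptyset$, the state $p_k$ lies in the SCC of the first cycle. Since $S_k\setminus Y\ne\emptyset$, the state $q_k$ lies in the SCC of the second, as does $w'$. This gives condition a). The first cycle, the cycle $w\rightleftarrows w'$, and the self-loops at all other states form a cover. Hence $\kappa=N+2$.

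Conversely, let $F$ be feasible with $|F|=N+2$. Each source needs the head of a link and each sink needs a tail. So each $a_i$ is the head of exactly one link, each $b_i$ is the tail of exactly one link, and there are no other heads or tails.

Fix a cover. The only neighbour of $w'$ is $w$, so the cover contains the cycle $w\rightleftarrows w'$. Let $\Gamma$ be the cycle of the cover through $b_0$. It uses $a_0\to b_0$, which is the only edge entering $b_0$. In particular, $\Gamma$ uses no self-loop.

As $\Gamma$ avoids $w$, it also avoids $w'$, $a_{N+1}$, $b_{N+1}$ and every $q_k$. It avoids every $p_k$ as well, because $p_k$ can be entered only from $a_0$, whose successor on $\Gamma$ is $b_0$. Therefore $\Gamma$ alternates between links and the edges $a_i\to b_i$, $i\in Y\cup\{0\}$, for some $Y\subseteq\{1,\dots,N\}$.

Let $U$ consist of the states of $\Gamma$ together with $p_1,\dots,p_\ell$. No edge of $D+F$ enters $U$ from outside. Indeed, apart from self-loops:

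- a state $a_i\in U$ is entered only by its link, which lies on $\Gamma$;
- a state $b_i\in U$ is entered only from $a_i$ and from states $p_k$;
- a state $p_k$ is entered only from $a_0$.

Since $w\notin U$, the digraph $D+F$ is not strongly connected. This proves $\kappa_1>N+2$.

No link touches $p_k$ or $q_k$. By condition a), each of them lies on a cycle of length at least two. Such a cycle through $p_k$ stays in $U$, so the successor of $p_k$ is some $b_i$ with $i\in S_k\cap Y$. Such a cycle through $q_k$ stays outside $U$, so the predecessor of $q_k$ is some $a_i$ with $i\in S_k\setminus Y$. Thus $Y$ is a solution. ∎

**Theorem 1.** *Under Assumption 1, deciding whether $\kappa=L$ is NP-complete. This remains true when $\bar A$ has generic rank $n-1$ and exactly two zero diagonal entries.*

*Proof.* Membership in NP follows from Proposition 1 and Lemma 1. Hardness follows from Lemma 2, since the construction has $2N+2\ell+6$ states. ∎

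## IV. Polynomial Complexity Algorithm for Solving Problem 2

We first bound the loss caused by requiring one component. The exchange in the next lemma is that of [9, Lemma 1]. What we add is a condition under which it preserves a cover.

**Lemma 3.** *Let $\bar B,\bar C$ be arbitrary, let $F$ be feasible, and fix a cover. Let $(y,u)$ and $(y',u')$ be links inside distinct components $Z$ and $Z'$, either both active or both idle. Replacing them by $(y,u')$ and $(y',u)$ gives a feasible set with fewer components.*

*Proof.* If both links are idle, the cover is untouched. If both are active, they lie on different cycles of the cover, and the exchange joins these cycles into one. So b) holds.

An elementary path from $u$ to $y$ in $Z$ uses neither deleted link, and neither does an elementary path from $u'$ to $y'$ in $Z'$. These paths form a cycle with the two new links. Hence $y$ still reaches $u$, and $y'$ still reaches $u'$, so no reachability is lost. The set $Z\cup Z'$ now lies in one component, which contains the new links. Every other new component contains an old component whose links were kept. So a) holds. ∎

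**Theorem 2.** *Let $(\bar A,\bar B,\bar C)$ be any structured system that admits a feasible set. Then Problem 1 has an optimal solution with at most two components, and*
$$\kappa\le\kappa_1\le\kappa+1.$$
*If $\kappa<\kappa_1$, this solution has exactly two components. For any cover, the links inside one of them are all active and those inside the other are all idle.*

*Proof.* Take an optimal solution with the fewest components, and fix a cover. Every component contains a link. By Lemma 3, two links inside distinct components cannot be both active or both idle. So there are at most two components. If there is one, then $\kappa_1=\kappa$.

If there are two, one contains only active links and the other only idle links. Add a second copy of an active link. This copy is idle, so Lemma 3 applies to it and a link inside the other component. The result is feasible and has one component and at most $\kappa+1$ links. ∎

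Example 1 shows that neither the number of components nor the bound $\kappa+1$ can be lowered.

We now return to Assumption 1 and express $\kappa_1$ in terms of matchings. Write $I=I_M$ and $J=J_M$.

- Put $\delta^-(M)=0$ if some source disjoint from $I$ reaches a state of $J$ in $D$, and $\delta^-(M)=1$ otherwise.
- Put $\delta^+(M)=0$ if some sink disjoint from $J$ is reached from a state of $I$ in $D$, and $\delta^+(M)=1$ otherwise.

Define
$$c'(M)=\max\{f(I)+\delta^-(M),\ g(J)+\delta^+(M)\},$$
$$c(M)=\begin{cases}|I|,& s(I)=t(J)=0,\\ c'(M),&\text{otherwise.}\end{cases}$$

**Lemma 4.** *If the system is not structurally cyclic, then $\kappa_1=\min_M c(M)$. Given $M$, a feasible set with one component and at most $c(M)$ links can be built in linear time.*

*Proof.* *Construction.* The matching $M$ has $|I|\ge1$ paths. Join them into one cycle with $|I|$ links from $J$ to $I$, as in the sequential pairing of [7]. The resulting digraph $D'$ has a cover. Let $Z$ be its SCC containing the new cycle.

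If $s(I)=t(J)=0$, every state is reached from $I$ and reaches $J$. Then $D'$ is strongly connected and we are done.

Otherwise, note that all the links lie in $Z$. So every source of $D'$ other than $Z$ is a source of $D$ disjoint from $I$. If $\delta^-(M)=0$, some source of $D$ disjoint from $I$ reaches $Z$. No edge of $D'$ enters that source, so it lies outside $Z$, and $Z$ is not a source of $D'$. Hence $D'$ has at most $s(I)+\delta^-(M)$ sources. By duality it has at most $t(J)+\delta^+(M)$ sinks. Proposition 2 now makes it strongly connected with at most $c'(M)$ links in total.

*Lower bound.* Let $F$ be feasible with one component, and let $M$ consist of the edges of $D$ in a cover. If $s(I)=t(J)=0$, then $|F|\ge|I|=c(M)$.

Otherwise, the proof of Lemma 1(ii) shows that there is an idle link. By that lemma and duality, it remains to prove $|F|\ge f(I)+1$ when $\delta^-(M)=1$.

Let $R$ be the set of states that reach $J$ in $D$. It contains all the paths of $M$, and hence both ends of every active link. We claim that some idle link has its head in $R$. This is clear if $R=V$. If $R\neq V$, strong connectivity gives an edge of $D+F$ entering $R$. This edge is neither an edge of $D$ nor an active link, which proves the claim.

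Since $\delta^-(M)=1$, no source disjoint from $I$ meets $R$. The link just found is therefore not among the $f(I)$ links counted in Lemma 1(ii). ∎

To minimize $c'$, we fix the states that determine $\delta^-$ and $\delta^+$. For states $\alpha,\beta$, possibly equal, set
$$f_\beta(I)=f(I)+[\text{no source disjoint from } I \text{ reaches }\beta],$$
$$g_\alpha(J)=g(J)+[\alpha\text{ reaches no sink disjoint from }J].$$
Here a bracket equals 1 if its statement is true and 0 otherwise. Let $\mathcal M_{\alpha\beta}$ be the family of matchings with $\alpha\in I_M$ and $\beta\in J_M$. These are exactly the matchings that use no edge entering $\alpha$ or leaving $\beta$.

For a system that is not structurally cyclic, the algorithm is as follows.

**Step 1:** Find a matching with the fewest paths subject to $s(I_M)=t(J_M)=0$.

**Step 2:** For each pair $(\alpha,\beta)$, find a matching in $\mathcal M_{\alpha\beta}$ that minimizes both $f_\beta(I_M)$ and $g_\alpha(J_M)$.

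**Step 3:** Among the matchings found, choose one with the least $c(M)$ and apply the construction of Lemma 4.

**Theorem 3.** *Under Assumption 1, for every $\bar A$,*
$$L\le\kappa\le\kappa_1\le L+1.$$
*A feasible set with one component and at most $L+1$ links can be found in $O(\sqrt n\,(n+e))$ time. Problem 2 can be solved exactly in $O(n^2(n+e))$ time.*

*Proof.* If the system is structurally cyclic, then $L=\max\{s,t\}$. Proposition 2 attains this value, with one arbitrary link if $D$ is already strongly connected. So $\kappa=\kappa_1=L$, which is the case treated in [9]; see also [7, Theorem 4]. Assume from now on that the system is not structurally cyclic.

The matching of Lemma 1(i) has $c(M)\le L+1$. Lemmas 1 and 4 then give the inequalities and the first running time.

*Correctness of the algorithm.* Always $c\le c'$, with equality unless $s(I_M)=t(J_M)=0$. Step 1 minimizes $c$ over the matchings of this exceptional kind. Moreover,
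$$c'(M)=\min_{\alpha\in I_M,\ \beta\in J_M}\max\{f_\beta(I_M),\,g_\alpha(J_M)\}.$$
So one of the matchings of Step 2 minimizes $c'$ over all matchings. Step 3 therefore selects a minimizer of $c$, and Lemma 4 applies.

*Step 1.* We need a largest matching with at most $|\sigma|-1$ heads in each source $\sigma$ and at most $|\tau|-1$ tails in each sink $\tau$. The sources are pairwise disjoint, and so are the sinks. In the usual flow network for bipartite matching, each constraint is therefore imposed by routing the relevant copies through one common edge of that capacity. At most $n$ augmentations are needed, so the time is $O(n(n+e))$.

*Step 2.* Start from the graph $G^-$ of Lemma 1. Delete the edges of $\mathcal B(\bar A)$ that correspond to edges of $D$ entering $\alpha$ or leaving $\beta$. Add a node $h$ on the head side, joined to the nodes of those sources that reach $\beta$ in $D$. Call the result $G^-_{\alpha\beta}$.

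Consider the extensions of $M\in\mathcal M_{\alpha\beta}$ to a matching of this graph. Each source that meets $I_M$ can be matched to one of its own states. A source disjoint from $I_M$ can be matched only to $h$, and only if it reaches $\beta$. So the largest extension has exactly
$$n+s+1-f_\beta(I_M)$$
edges. A maximum matching of $G^-_{\alpha\beta}$ thus restricts to a minimizer of $f_\beta$ on $\mathcal M_{\alpha\beta}$. A minimizer of $g_\alpha$ is found dually.

Both $f_\beta$ and $g_\alpha$ are non-decreasing under inclusion. Proposition 3 therefore combines the two minimizers into one matching that minimizes both. It belongs to $\mathcal M_{\alpha\beta}$ because it is contained in their union.

Finally, a fixed maximum matching of $G^-$ loses at most two edges in $G^-_{\alpha\beta}$, and adding $h$ raises the maximum size by at most one. So at most three augmentations suffice. Each of the $n^2$ pairs takes $O(n+e)$ time, including the reachability searches and the evaluation of $c$. ∎

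**Corollary 1.** *Under Assumption 1, deciding whether Problem 1 has an optimal solution with a single component is coNP-complete.*

*Proof.* The answer is negative exactly when some feasible set has fewer than $\kappa_1$ links, and $\kappa_1$ is computable in polynomial time. In the systems of Section III we have $\kappa_1=N+3$. By Lemma 2, the answer there is negative exactly when the set splitting instance has a solution. ∎

## V. Exact Solution of Problem 1

We first show that two zero diagonal entries, as in Theorem 1, are the fewest that allow a gap between $\kappa$ and $\kappa_1$.

**Theorem 4.** *Let Assumption 1 hold. Suppose that either*

*(i) every state that lies on a cycle of $D$ has a self-loop, or*

*(ii) at most one state lacks a self-loop.*

*Then $\kappa=\kappa_1=L$, so Theorem 3 solves Problem 1 in polynomial time.*

Condition (i) holds, for example, for every triangular $\bar A$.

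*Proof.* The structurally cyclic case was settled above, so assume that the system is not cyclic. In case (ii), the state without a self-loop then lies on no cycle, since such a cycle and the remaining self-loops would cover $D$. So it suffices to treat (i).

Among the matchings with $f(I_M)\le L$ and $g(J_M)\le L$, choose $M$ with the most paths. By (i) we may replace its cycles by self-loops without changing $I=I_M$ or $J=J_M$.

Suppose that a source $\sigma$ disjoint from $I$ does not reach $J$. Take an elementary path $P$ from $\sigma$ to a sink $\tau$. Every state of $P$ or $\tau$ is reached from $\sigma$, so none lies on a path of $M$. In particular, $\tau$ is disjoint from $J$.

Replace the self-loops at the states of $P$ by the edges of $P$. This adds one path and lowers both $s(I)$ and $t(J)$ by one. The values of $f$ and $g$ are unchanged, which contradicts the choice of $M$.

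Hence $s(I)>0$ implies $f(I)+\delta^-(M)=f(I)\le L$. If $s(I)=0<t(J)$, then $f(I)+\delta^-(M)=|I|+1\le g(J)\le L$. The dual statements hold for $g(J)+\delta^+(M)$. If $s(I)=t(J)=0$, then $c(M)=|I|\le L$. In all cases $c(M)\le L$, and Lemma 4 gives $\kappa_1\le L$. ∎

For a general state matrix, Theorem 2 reduces Problem 1 to the choice of a partition into two parts. The next lemma restricts the partitions that need to be tried. Write $\kappa_1(Z)$ for the optimal value of Problem 2 on the induced digraph $D[Z]$.

Let $\mathcal Z$ be the family of non-empty proper subsets of $V$ that have one of two forms: all states reached from some collection of sources, or all states that reach some collection of sinks. Then $|\mathcal Z|\le 2^s+2^t$.

**Lemma 5.** *We have*
$$\kappa=\min\Big\{\kappa_1,\ \min_{Z\in\mathcal Z}\big(\kappa_1(Z)+\kappa_1(V\setminus Z)\big)\Big\}.$$

*Proof.* The union of feasible sets for $D[Z]$ and $D[V\setminus Z]$ is feasible for $D$. So $\kappa$ is at most the right-hand side.

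For the reverse inequality we may assume $\kappa<\kappa_1$. Take the optimal solution of Theorem 2 and fix a cover. Name the components $Z_1,Z_2$ so that the set $F_1$ of links inside $Z_1$ is active and the set $F_2$ of links inside $Z_2$ is idle. Every cycle of the cover lies in one component. Hence $F_i$ is feasible for $D[Z_i]$ with a single component, and
$$\kappa\ge|F_1|+|F_2|\ge\kappa_1(Z_1)+\kappa_1(Z_2).$$
It remains to show that $Z_2\in\mathcal Z$.

All edges between the two components have the same direction. By duality, assume that none goes from $Z_2$ to $Z_1$. Let $D[Z_2]$ have $s_2$ sources and $t_2$ sinks. Lemma 1 gives $|F_2|\ge\max\{s_2,t_2\}$.

Suppose that some source of $D[Z_2]$ receives an edge of $D$ from $Z_1$. The SCCs of $D+F_1$ are $Z_1$ and the SCCs of $D[Z_2]$. At most $1+(s_2-1)$ of them are sources, and exactly $t_2$ are sinks. Also, $D+F_1$ has a cover, because all active links belong to $F_1$. Proposition 2 gives
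$$\kappa_1\le|F_1|+\max\{s_2,t_2\}\le\kappa,$$
a contradiction.

So every source of $D[Z_2]$ is a source of $D$. Since no edge leaves $Z_2$, it is exactly the set of states reached from these sources. ∎

The strong exponential time hypothesis (SETH) states that for every $\varepsilon\in(0,1)$ there is a $d$ such that $d$-SAT on $N$ variables cannot be solved in $O((2-\varepsilon)^N)$ time. We use the following consequence.

**Proposition 4** ([18]). *Assume SETH. For every $\varepsilon\in(0,1)$ there is a $d$ such that Problem 3, restricted to sets of size at most $d$, cannot be solved in $O((2-\varepsilon)^N)$ time.*

**Theorem 5.** *Under Assumption 1, Problem 1 can be solved in time*
$$O\big((2^s+2^t)\,n^2(n+e)\big),$$
*and hence in $O(2^Ln^2(n+e))$ time. If SETH holds, it cannot be solved in $(2-\varepsilon)^Ln^{O(1)}$ time for any $\varepsilon\in(0,1)$.*

*Proof.* Apply Theorem 3 to $D$, and to $D[Z]$ and $D[V\setminus Z]$ for every $Z\in\mathcal Z$. By Lemma 5, the best resulting set is optimal. The second bound follows from $s,t\le L$.

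For the lower bound, take an instance of Problem 3 with distinct sets of size at most $d$. The system of Section III has $L=N+2$ and $n=N^{O(d)}$. An algorithm with the stated complexity would solve this instance in $O((2-\varepsilon/2)^N)$ time for every fixed $d$. This contradicts Proposition 4. ∎

## VI. Conclusion

We determined what remains of the merging argument of [9] when the system is not structurally cyclic. Whenever a feasible pattern exists, the components of a sparsest closed loop can be reduced to at most two at no cost, and the last merge costs at most one link. For identity input and output matrices, the best design with one component is computable in polynomial time, while deciding whether a second component saves a link is NP-complete. That decision can be made in $2^Ln^{O(1)}$ time, and under SETH the base cannot be lowered.
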